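# Optimal update schedules of Gibbs samplers for Bayesian hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Gibbs sampler for a two-level hierarchical model updates every group once and then the hyperparameters. For the same number of local updates one could refresh the hyperparameters more often, integrate them out, or visit some groups more than others. We ask how fast the best such schedule mixes from a warm start as the number of groups grows. For generic likelihoods and exponential family priors, the answer is given, up to absolute constants, by a modified missing information ratio: the mean conditional variance of the score is replaced by its squared mean conditional standard deviation. The gain over the standard sampler can be arbitrarily large. For a scalar hyperparameter we find the exact optimal rate. For schedules that ignore the data we find it in every dimension, and it is less than twice the standard rate.

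## 1 Introduction

A Gibbs sampler is specified by its conditional distributions and by the schedule in which they are used. Convergence analyses usually fix the schedule. Here we optimize over it, for hierarchical models with many groups.

### 1.1 Hierarchical models and update schedules

Consider the model
$$Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad \theta_j\mid\psi\overset{\rm iid}{\sim}p(\cdot\mid\psi),\qquad \psi\sim p_0,\qquad j=1,\dots,J,$$
where $\psi\in\mathbb R^D$, the likelihood $f$ is arbitrary, and $p(\theta\mid\psi)=\exp\{\eta(\psi)^\top T(\theta)-A(\psi)\}$ with respect to a $\sigma$-finite measure on a Euclidean space.

Ascolani and Zanella [4] study the sampler that alternates between $\boldsymbol\theta=(\theta_1,\dots,\theta_J)$ and $\psi$. They prove that its warm-start mixing time stays bounded as $J\to\infty$, with limiting spectral gap $\gamma$ given by
$$\frac1\gamma-1=\max_{z\ne0}\frac{E_Y[z^\top W(Y)z]}{z^\top\mathcal Iz}.\tag{1}$$
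Here $\mathcal I$ is the Fisher information of one group about $\psi$, and $W(y)$ is the conditional covariance of the prior score given $Y=y$.

Their proof uses the fact that $\psi$ depends on $\boldsymbol\theta$ only through $\sum_jT(\theta_j)$. The same fact makes an update of $\psi$ cheap, since this sum can be maintained as the groups change. There is thus no computational reason to wait for $J$ local updates before refreshing $\psi$, or to give all groups the same attention. *Which schedule mixes fastest, and how much does it gain?*

We measure cost in sweeps of $J$ local updates and give three answers.

1. Over all schedules, the optimal mixing time is governed, up to absolute constants, by
$$\tau=\max_{z\neq0}\frac{\big(E_Y\sqrt{z^\top W(Y)z}\big)^2}{z^\top\mathcal Iz}\tag{2}$$
in place of (1) (Theorem 3.1).
2. When $D=1$, the optimal exponential rate solves an explicit convex problem. It is approached by updating each group at evenly spaced times, with a frequency that depends on its data (Theorem 3.3).
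3. Among schedules that ignore the data, the cyclic collapsed sampler has the optimal rate, for every $D$. The random-scan collapsed sampler has a strictly smaller rate than the sampler of [4] (Theorem 3.4).

### 1.2 Related literature

Large-sample analyses of the two-block sampler include [4, 10], and [3] extends dimension-free mixing to Metropolis-within-Gibbs schemes. Liu [11] orders collapsed and uncollapsed samplers by operator norm, and [2] orders them by asymptotic variance for mixtures. These orderings do not quantify the gain. Jonasson [9] obtains sharp worst-case mixing times of random scans for some discrete latent variable models.

For general targets, the scan order can change mixing times by polynomial factors [8]. Mitliagkas and Mackey [13] choose scans by optimizing a Dobrushin upper bound, and [17] tunes the frequency of global updates adaptively. Power [16] analyses non-uniform random scans under strong log-concavity, and reduces their optimization for Gaussian targets to a convex program. Our targets need not be log-concave, and our lower bounds cover arbitrary sequences of updates. We know of no earlier lower bound of this kind for hierarchical models.

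The closest sharp result is by Blanca and Rafid [5], who prove cutoff for the systematic scan on the mean-field Potts model. Their cutoff constant solves the same equation as $\lambda_\infty$ below. Their proof, like one step of ours, combines optimal single-site couplings with an entropy bound for the last sweep. They do not optimize over schedules. A speed-up of about two was observed for incremental EM by Neal and Hinton [14], and square-root allocation rules are classical in broadcast scheduling [1].

### 1.3 Main arguments and structure of the paper

Two tools of [4] fail for general schedules. The sufficient statistic is no longer a Markov chain, and the Bernstein–von Mises error cannot be summed over order $J$ updates of $\psi$.

Section 2 replaces them with a coupling under which the difference between two chains follows a linear recursion. Running a schedule repeatedly forwards and backwards then removes all model-dependent constants from the resulting bound. Section 3 optimizes over schedules. For general $D$ it uses a forward–backward martingale decomposition in the style of Lyons and Zheng [12], and a separation argument familiar from the little Grothendieck theorem [15]. Section 4 gives examples and Section 5 lists open problems. Proofs are in the Appendix.

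## 2 Schedules and asymptotics

### 2.1 Setup and notation

Write $\pi_J$ for the posterior of $(\boldsymbol\theta,\psi)$ and for its marginals. A *round* is one of the following moves on $\boldsymbol\theta$.

- A *batch round* on a nonempty set $B\subseteq\{1,\dots,J\}$ draws $\psi\sim\pi_J(\cdot\mid\boldsymbol\theta)$, and then $\theta_j\sim\pi_J(\cdot\mid\psi)$ independently for $j\in B$.
- A *collapsed round* on $B=\{j\}$ draws $\theta_j\sim\pi_J(\cdot\mid\boldsymbol\theta_{-j})$.

A round costs $|B|/J$. It is a positive self-adjoint operator on $L^2(\pi_J(d\boldsymbol\theta))$, being a conditional expectation compressed to functions of $\boldsymbol\theta$.

A *schedule* $\sigma$ is a finite or infinite sequence of rounds. It may depend on the data and on auxiliary randomness, but not on the state of the chain. It is *oblivious* if it does not depend on the data. Every Gibbs scan with blocks $\psi$, $\theta_j$ and $(\psi,\theta_j)$ has this form from its first update of $\psi$ onwards.

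Let $P_\sigma^t$ be the kernel of the rounds completed within cost $t$, averaged over the auxiliary randomness. A law $\mu$ is *$M$-warm* if $\mu\le M\pi_J$. We fix $M\ge2$ and set
$$d_\sigma(t)=\sup_{\mu\le M\pi_J}\|\mu P^t_\sigma-\pi_J\|_{TV},\qquad t^\sigma_{mix}(\epsilon)=\inf\{t:d_\sigma(t)<\epsilon\}.$$
All statements concern arbitrary sequences $\sigma=\sigma_J$, with $t$ fixed. The symbols $o_P$ and $O_P$ refer to the law of the data as $J\to\infty$. In lower bounds, the errors are uniform over bounded sets of $t$.

### 2.2 Assumptions

Let $g(y\mid\psi)$ be the marginal density of one group. We assume throughout:

**(H1)** The $Y_j$ are iid from $g(\cdot\mid\psi^*)$. This model is differentiable in quadratic mean at $\psi^*$, with nonsingular Fisher information $\mathcal I$. For every $\delta>0$ there are uniformly consistent tests of $\psi^*$ against $|\psi-\psi^*|\geq\delta$. The prior $p_0$ is a probability density, continuous and positive at $\psi^*$.

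**(H2)** The map $\eta$ is $C^2$ near $\psi^*$, and $E[e^{a|T(\theta)|}\mid\psi^*]<\infty$ for some $a>0$.

Assumption (H1) consists of the usual Bernstein–von Mises hypotheses. Assumption (H2) concerns only the local prior, and takes the place of conditions (B4)–(B6) of [4].

Let $s(\theta)=\nabla_\psi\log p(\theta\mid\psi^*)$, $W(y)=\operatorname{Var}(s(\theta)\mid Y=y,\psi^*)$ and $W_j=W(Y_j)$. The marginal score is $E[s\mid Y]$, so $\operatorname{Var}(s)=\mathcal I+E_YW$. A linear change of $\psi$ affects neither the samplers nor (1) and (2), and we use it to arrange
$$\mathcal I+E_YW=I_D.$$
Then $\gamma$ is the smallest eigenvalue of $\mathcal I$. We exclude the degenerate case $\gamma=1$, so that $0<\tau\le1/\gamma-1$.

### 2.3 Reduction to a scalar recursion

Consider rounds on sets $B_1,\dots,B_n$. Let $\ell_j(k)$ be the last round $i\le k$ with $j\in B_i$, and let $\ell_j(k)=0$ if there is none. Given weights $w_j\ge0$, define
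$$r_{-1}=1,\qquad r_k=\frac1J\sum_{j=1}^Jw_j\,r_{\ell_j(k)-1}\quad(0\le k\le n),\qquad R(\sigma)=\max_jr_{\ell_j(n)-1}.\tag{3}$$
Informally, $r_k$ is the fraction of an initial displacement of $\psi$ that survives $k$ rounds. Each group remembers the value of $\psi$ used at its last update. Write $\sigma^{\leftarrow}$ for the same rounds in reverse order.

**Theorem 2.1.** *Let $\sigma$ have $n$ rounds, total cost at most $t$, and no auxiliary randomness. Suppose either that $\sigma$ is oblivious and $w_j=1-\gamma$, or that $D=1$ and $w_j=W_j$.*

*(a) We have $d_\sigma(t)\ge r_n/10-o_P(1)$. This also holds for randomized schedules, with $r_n$ replaced by its mean over the auxiliary randomness.*

*(b) If every group is updated at least once and at most $n_0$ times, with $n_0$ fixed, then*
$$d_\sigma(t)\le\tfrac12\sqrt{M\,R(\sigma)R(\sigma^\leftarrow)}+o_P(1).$$

The next lemma limits how fast (3) can decay. Put
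$$F(x)=\frac{e^x-1}{x},\qquad G(a)=\inf_{x>0}\Big\{\frac1x+aF(x)\Big\}.$$

**Lemma 2.2.** *Suppose $0<J^{-1}\sum_jw_j<1$. For every $\beta>0$ and every schedule of $n$ rounds and cost at most $t$,*
$$\Big(\frac1J\sum_jG(\beta w_j)-\beta\Big)\log\frac1{r_n}\le t+1.$$

## 3 Optimal schedules

### 3.1 The order of the optimal mixing time

**Theorem 3.1.** *For every $D$ and every $\epsilon\le1/10$, with probability tending to one,*
$$\frac{\tau}{50}-1\ \le\ \inf_\sigma t^\sigma_{mix}(\epsilon)\ \le\ (1+2\tau)\log\frac{\sqrt M}{\epsilon},$$
*where the infimum is over all schedules.*

For fixed $\epsilon$ and $M$, the quantity $1+\inf_\sigma t_{mix}^\sigma$ is therefore of order $1+\tau$, with constants independent of the model and of $D$. The upper bound is achieved by a weighted random scan.

**Proposition 3.2.** *Let $b(y)>0$ satisfy $E_Yb<\infty$ and $E_Y[W/b]\preceq\mathcal I$. Let $\sigma$ consist of single-group rounds, all batch or all collapsed, whose groups are drawn independently with probabilities proportional to $1+b(Y_j)$. Then*
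$$d_\sigma(t)\le\tfrac12\sqrt M\,e^{-t/(1+E_Yb)}+o_P(1).$$

### 3.2 The exact rate for a scalar hyperparameter

For $D=1$, define $\lambda_{\rm opt}$ by
$$\frac1{\lambda_{\rm opt}}=\min\Big\{E_Y\Big[\frac1{x(Y)}\Big]:\ E_Y\big[W(Y)F(x(Y))\big]\le1\Big\},\tag{4}$$
where $x$ takes values in $(0,\infty]$ and $0\cdot\infty=0$. The minimizer $x^*$ solves
$$(x^*-1)e^{x^*}+1=\frac1{\beta W},$$
with $\beta$ chosen to make the constraint tight.

**Theorem 3.3.** *Let $D=1$.*

*(a) Every schedule satisfies $d_\sigma(t)\ge\frac1{10}e^{-\lambda_{\rm opt}(t+1)}-o_P(1)$.*

*(b) For every $0<\lambda<\lambda_{\rm opt}$ there are $t_0<\infty$ and a schedule such that $d_\sigma(t)\le\frac12\sqrt M\,e^{-\lambda(t-t_0)}+o_P(1)$ for every $t\ge t_0$.*

Hence the optimal mixing time is $(1+o(1))\log(1/\epsilon)/\lambda_{\rm opt}$ when $J\to\infty$ and then $\epsilon\to0$.

*Remark.* The schedule in (b) visits group $j$ at evenly spaced times, about $\lambda_{\rm opt}/x^*(Y_j)$ times per sweep. Where $x^*$ is small we have $x^*\approx\sqrt{2/(\beta W)}$, so this frequency is roughly proportional to the conditional standard deviation of the score.

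### 3.3 Schedules that ignore the data

Define $\lambda_N$ and $\lambda_\infty$ as the positive solutions of
$$\frac{1-\gamma}{N}\sum_{i=1}^Ne^{\lambda_Ni/N}=1,\qquad(1-\gamma)F(\lambda_\infty)=1.$$
Then $\lambda_1=-\log(1-\gamma)$ and $\lambda_N\to\lambda_\infty$. Since $e^{x/2}<F(x)<e^x$,
$$\gamma<\lambda_1<\lambda_\infty<2\lambda_1.$$
Moreover $\lambda_\infty/\lambda_1\to2$ as $\gamma\to0$.

For a divisor $N=N_J$ of $J$, the *cyclic schedule with $N$ batches* splits the groups into $N$ fixed sets of equal size and visits them in turn. The sampler of [4] has $N=1$. The cyclic collapsed sampler has $N=J$ and uses collapsed rounds.

**Theorem 3.4.** *Let $D$ be arbitrary.*

*(a) Every oblivious schedule satisfies $d_\sigma(t)\ge\frac1{10}e^{-\lambda_\infty(t+1)}-o_P(1)$.*

*(b) For the cyclic schedule with $N$ batches, including the cyclic collapsed sampler, and $t\ge1$,*
$$\tfrac1{10}e^{-\lambda_N(t+1)}-o_P(1)\le d_\sigma(t)\le\tfrac12\sqrt M\,e^{-\lambda_N(t-1)}+o_P(1).$$

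*(c) For the uniform random scan with single-group rounds, batch or collapsed,*
$$\tfrac{1-\gamma}{10}e^{-\gamma t}-o_P(1)\le d_\sigma(t)\le\tfrac12\sqrt M\,e^{-\gamma t}+o_P(1).$$

Collapsing thus gives the same rate as refreshing $\psi$ before every local update. Some rates per sweep are listed below.

| Random scan, $\gamma$ | Two-block, $\lambda_1$ | Cyclic collapsed, $\lambda_\infty$ |
|---|---|---|
| 0.1 | 0.105 | 0.207 |
| 0.5 | 0.693 | 1.256 |
| 0.9 | 2.303 | 3.615 |

## 4 Examples

### 4.1 Gaussian random effects with log-concave likelihood

Let $\theta_j\sim N(\psi,1)$ and let $f(y\mid\cdot)$ be log-concave. Then $W=\operatorname{Var}(\theta\mid Y)\le1$ by the Brascamp–Lieb inequality [6], and
$$\lambda_\infty\le\lambda_{\rm opt}\le\frac{\lambda_\infty}{1-\gamma}.$$
The first inequality holds because $x\equiv\lambda_\infty$ is feasible in (4). For the second, let $E'$ be expectation under the law of $Y$ reweighted by $W/(1-\gamma)$. By Jensen's inequality, a feasible $x$ has $E'x\le\lambda_\infty$. Hence $E_Y[1/x]\ge(1-\gamma)E'[1/x]\ge(1-\gamma)/\lambda_\infty$.

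This covers the logistic model with imbalanced data in [4, Figure 2], where $\gamma$ is small. No schedule removes that slowdown, since the rate can improve by at most a factor $2/(1-\gamma)$.

### 4.2 Sparse signals

Let $\theta_j\sim\text{Bernoulli}(p)$ with $p$ unknown, and $Y_j\mid\theta_j\sim N(m\theta_j,1)$ with $m>0$ known. Writing $f_0,f_1$ for the two normal densities, we have $W=f_0f_1/g^2$. Therefore $E_Y\sqrt W=\int\sqrt{f_0f_1}=e^{-m^2/8}$, and
$$\tau=\frac{e^{-m^2/4}}{\gamma},\qquad\gamma=p^*(1-p^*)\int\frac{(f_1-f_0)^2}{g}\le p^*(e^{m^2}-1).$$
Fix $\epsilon<1/10$. When $p^*$ is small enough, every oblivious schedule needs at least order $1/\gamma$ sweeps, while the best schedule needs order $e^{-m^2/4}/\gamma$. The gain from looking at the data is thus unbounded.

## 5 Future works

For $D>1$ and data-dependent schedules we have determined the optimal mixing time only up to constants, at fixed $\epsilon$. The matrices $W_j$ need not commute, so Lemma 2.2 does not apply, and the exact rate remains open. Our data-dependent schedules involve $\psi^*$ through $W$, and we have not analysed the effect of estimating it. Cold starts and schedules that depend on the current state are also not covered.

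## Appendix A: Proofs

Below, $\mathbb E$ and $\|\cdot\|_2$ are conditional on the data. We write $u=\sqrt J(\psi-\psi^*)$ and $S(\boldsymbol\theta)=J^{-1/2}\sum_js(\theta_j)$. The variable $Z_0$ is standard normal, and $c_0=E|Z_0|>0.797$. We use repeatedly that $\pi_J$-invariant kernels preserve warmness.

### A.1 Preliminary lemmas

Centre $T$ so that $E[T\mid\psi^*]=0$. Then $s=\dot\eta(\psi^*)^\top T$, where $\dot\eta$ is the Jacobian. The law $q_j^\psi$ of $\theta_j$ given $(Y_j,\psi)$ is the tilt of $q_j^{\psi^*}$ by $e^{\zeta^\top T}$, where $\zeta=\eta(\psi)-\eta(\psi^*)$. Let $m_j(\psi)=\int s\,dq_j^\psi$, and let $W_j(\psi)$ be the covariance of $\dot\eta(\psi)^\top T$ under $q_j^\psi$.

**Lemma A.1.** *There are a closed ball $\mathcal B$ centred at $\psi^*$ and variables $H_j=H(Y_j)$, with $E_YH^4<\infty$, such that for $\psi,\psi'\in\mathcal B$:*

*(i) $\int(1+|T|+|s|)^4\,dq_j^\psi\le H_j$;*

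*(ii) $\int(1+|T|+|s|)^2\,d|q_j^\psi-q_j^{\psi'}|\le H_j|\psi-\psi'|$;*

*(iii) $\mathrm{KL}(q_j^\psi\,\|\,q_j^{\psi'})\le H_j|\psi-\psi'|^2$;*

*(iv) $|m_j(\psi)-m_j(\psi^*)-W_j\cdot(\psi-\psi^*)|\le H_j|\psi-\psi^*|^2$ and $\|W_j(\psi)-W_j\|\le H_j|\psi-\psi^*|$.*

*Proof.* Choose $\mathcal B$ so that $|\zeta|\le a'=a/12$ on it. By Jensen's inequality, every tilt with $|\zeta|\le a'$ has density at most $e^{a'|T|}\int e^{a'|T|}dq_j^{\psi^*}$ with respect to $q_j^{\psi^*}$. Its fourth moment of $1+|T|$ is therefore at most a constant times $\int e^{3a'|T|}dq_j^{\psi^*}$. This variable has a finite fourth moment by (H2).

The tilted density satisfies $\nabla_\zeta q=(T-\int T\,dq)\,q$, and the Hessian of its log-normalizer is the covariance of $T$. Taylor's formula thus gives (ii)–(iv), with coefficients bounded by products of moments of total order at most three. By Hölder's inequality we may take $H_j$ to be a large multiple of $\int e^{3a'|T|}dq_j^{\psi^*}$. ∎

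In particular $\|W_j\|\le H_j$, $\bar H=J^{-1}\sum_jH_j=O_P(1)$ and $\max_jH_j=o_P(J^{1/4})$.

**Lemma A.2.** *There is $\hat u=O_P(1)$ with $\|\pi_J(du)-N(\hat u,\mathcal I^{-1})\|_{TV}=o_P(1)$. Moreover $\int(|u|\wedge\sqrt J)^4\,d\pi_J=O_P(1)$.*

*Proof.* The first claim is [18, Theorem 10.1]. For the second, let $K_J\to\infty$. By [18, Lemma 10.3] there are $c>0$ and tests $\phi_J$ with level tending to zero and type II error at most $e^{-c(|u|^2\wedge J)}$ for $|u|\ge K_J$.

Let $\Lambda_J(\psi)$ be the likelihood ratio against $\psi^*$. The expectation over the data of
$$(1-\phi_J)\int_{|u|\ge K_J}(|u|\wedge\sqrt J)^4\Lambda_J\,p_0\,d\psi$$
is $o(J^{-D/2})$, since $p_0$ is integrable and bounded near $\psi^*$.

By local asymptotic normality, $\log\Lambda_J=O_P(1)$ at each fixed $u$. Fubini's theorem on $\{|u|\le1\}$ then gives $(\int\Lambda_Jp_0\,d\psi)^{-1}=O_P(J^{D/2})$. So the posterior moment is at most $K_J^4+o_P(1)$. Since $K_J\to\infty$ was arbitrary, it is $O_P(1)$. ∎

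*Localization.* By Lemma A.2, restricting $p_0$ to $\mathcal B$ changes $\pi_J$ by $\delta=O_P(J^{-2})$ in total variation. We use two facts about targets at distance $\delta$.

- An $M$-warm law for one is within $M\delta$ of an $M$-warm law for the other [4, Lemma 2.3].
- Their conditional updates of a given block, applied to an $M$-warm law, give results within $2M\delta$ of each other [3, Lemma 2].

A schedule of cost $t$ involves at most $2tJ$ block updates. By telescoping, the restriction changes $d_\sigma(t)$ by $O_P(1/J)$, uniformly in $\sigma$. We assume from now on that $p_0$ is supported on $\mathcal B$, so that $\int|u|^4d\pi_J=O_P(1)$.

**Lemma A.3.** *Every round can be implemented by computing $u=\Phi(\boldsymbol\theta,Z,U)$ and then drawing $\theta_j\sim q_j^\psi$ independently for $j\in B$. Here $Z\sim N(0,I_D)$ and a uniform variable $U$ are fresh and independent. Uniformly over rounds and over 2-warm laws of $\boldsymbol\theta$,*
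$$\|u-S(\boldsymbol\theta)-Z\|_2=o_P(1).$$

*Proof.* Let $\mathbf T=J^{-1/2}\sum_jT(\theta_j)$. Given $\psi$, its terms are independent. By Lemma A.1(i) and (ii), its conditional fourth central moment is $O(\bar H^2)$, and its conditional mean is within $\bar H|u|$ of $J^{-1/2}\sum_j\int T\,dq_j^{\psi^*}$. The last sum is $O_P(1)$, since its terms are iid and centred. Hence $\int|\mathbf T|^4d\pi_J=O_P(1)$, and the same holds for $S$.

The density of $u$ given $\boldsymbol\theta$ is proportional to
$$p_0(\psi)\exp\{\sqrt J\,\zeta^\top\mathbf T-J(A(\psi)-A(\psi^*))\}.$$
For fixed $K$, this equals $p_0(\psi^*)e^{u^\top S-|u|^2/2}(1+o(1))$ uniformly on $\{|u|,|\mathbf T|\le K\}$. By Markov's inequality, the posterior mean of $\|\pi_J(du\mid\boldsymbol\theta)-N(S,I_D)\|_{TV}$ is at most $o(1)+K^{-4}O_P(1)$. It is therefore $o_P(1)$.

For a batch round, let $\Phi$ realize the maximal coupling of $\pi_J(du\mid\boldsymbol\theta)$ with the law of $S+Z$. Cauchy–Schwarz and the fourth moment bounds give the claim.

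For a collapsed round, first use part of $U$ to redraw $\theta_j$ from $\pi_J(\cdot\mid\boldsymbol\theta_{-j})$, and then perform the batch round on $\{j\}$. This produces the correct transition. The preliminary draw changes $S$ by $O(\sqrt{H_j/J})=o_P(1)$ in $L^2$. ∎

### A.2 Proof of Theorem 2.1

Run two chains $\boldsymbol\theta^{(k)}$ and $\boldsymbol\theta'^{(k)}$ from 2-warm laws. Use the same $(Z,U)$ in each round, and couple the local draws maximally and independently across groups. Let $u_k,u_k'$ be the hyperparameters used in round $k$. For a set $\mathcal A$ of groups put
$$\Delta_k^{\mathcal A}=J^{-1/2}\sum_{j\in\mathcal A}\big(s(\theta_j'^{(k)})-s(\theta_j^{(k)})\big),\qquad\Delta_k=\Delta_k^{\{1,\dots,J\}}.$$
Call the start *matched* if it is produced by a round $0$, in which all groups are drawn in this way from a pair $(u_0,u_0')$ with 2-warm marginals. In that case set $\Delta_{-1}=u_0'-u_0$. By warmness, $\sup_k\|\Delta_k\|_2=O_P(1)$.

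**Lemma A.4.** *Suppose that the start is matched, or that every group has been updated by round $k$. Uniformly in $\sigma$, $k$ and $\mathcal A$,*
$$\Big\|\Delta_k^{\mathcal A}-\frac1J\sum_{j\in\mathcal A}W_j\Delta_{\ell_j(k)-1}\Big\|_2=o_P(1).\tag{5}$$
*If $\sigma$ is oblivious with bounded cost, then also, uniformly in $k$,*
$$\Big\|\Delta_k-(I_D-\mathcal I)\frac1J\sum_j\Delta_{\ell_j(k)-1}\Big\|_2=o_P(1).\tag{6}$$

*Proof.* The summand $\xi_j=s(\theta_j'^{(k)})-s(\theta_j^{(k)})$ is generated in round $i=\ell_j(k)$. Condition on the history up to and including $(u_i,u_i')$. By Lemma A.1(iv), the conditional mean of $\xi_j$ is $J^{-1/2}W_j(u_i'-u_i)$, up to an error $H_j(|u_i|^2+|u_i'|^2)/J$. By maximality and Lemma A.1(ii), its conditional second moment is at most $2H_j|u_i'-u_i|/\sqrt J$.

The conditionally centred $\xi_j$ are orthogonal, so they contribute $O_P(J^{-1/4})$ to $\Delta_k^{\mathcal A}$ in $L^2$. The errors in the means contribute $O_P(J^{-1/2})$. Lemma A.3 gives $\|u_i'-u_i-\Delta_{i-1}\|_2=o_P(1)$, which proves (5).

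For (6), fix $\kappa\in(0,1)$ and let $|\mathcal A|\le\kappa J$. By Cauchy–Schwarz, $H_{\mathcal A}=J^{-1}\sum_{j\in\mathcal A}H_j\le\kappa^{1/2}O_P(1)$. Conditioning on $\psi$ gives, under $\pi_J$,
$$\Big\|J^{-1/2}\sum_{j\in\mathcal A}(s(\theta_j)-m_j(\psi^*))\Big\|_2\le H_{\mathcal A}^{1/2}+H_{\mathcal A}\|u\|_2.$$
Hence $\|\Delta_i-\Delta_{i'}\|_2\le\kappa^{1/4}O_P(1)$ whenever the cumulative costs at $i,i'\geq0$ differ by at most $\kappa$.

Divide the round indices into a bounded number of cells, according to which interval of length $\kappa$ contains their cumulative cost. Give the index $-1$ its own cell. For each $k$, partition the groups by the cell containing $\ell_j(k)-1$.

This produces $O(J)$ sets $\mathcal A$ in total, none depending on the data. For each of them, $J^{-1}\sum_{j\in\mathcal A}(W_j-E_YW)$ has fourth moment $O(J^{-2})$. So the maximum of these matrices is $o_P(1)$. Replacing each $\Delta_{\ell_j(k)-1}$ by a representative of its cell, we get
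$$\Big\|\frac1J\sum_j(W_j-E_YW)\Delta_{\ell_j(k)-1}\Big\|_2\le\kappa^{1/4}O_P(1)+o_P(1).$$
Letting $\kappa\to0$ proves (6). ∎

We use (6) in the oblivious case and (5) when $D=1$. In both cases $J^{-1}\sum_jw_j\to1-\gamma<1$. In the inductions below, the errors therefore sum geometrically and remain $o_P(1)$.

*Proof of part (a).* Let $v$ be a unit eigenvector of $\mathcal I$ with eigenvalue $\gamma$, and put $X(u)=\sqrt\gamma\,v^\top(u-\hat u)$. Its posterior law tends to $N(0,1)$ in total variation.

Take a matched start with $u_0\sim\pi_J$, and with $u_0'$ drawn from $\pi_J$ conditioned on $X$ exceeding its median. We can couple them so that $X(u_0')=|X(u_0)|$ with probability $1-o_P(1)$. Put $\alpha=|X(u_0)|-X(u_0)\ge0$. The fourth moment bound gives
$$\|\sqrt\gamma\,v^\top\Delta_{-1}-\alpha\|_2=o_P(1),\qquad\mathbb E\alpha=c_0+o_P(1),\qquad\mathbb E\alpha^2=2+o_P(1).$$
By Lemma A.4 and induction, $\|v^\top\Delta_n-r_nv^\top\Delta_{-1}\|_2=o_P(1)$.

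After round $n$, draw $\psi$ given $\boldsymbol\theta$ in both chains as in Lemma A.3. The resulting values $X,X'$ satisfy $\|X'-X-r_n\alpha\|_2=o_P(1)$. Since $X$ is stationary and $X'$ is 2-warm, the event
$$\Omega=\{X\ge-2,\ X+r_n\alpha\le2\}$$
fails with probability at most $3P(Z_0>2)+o_P(1)\le0.069+o_P(1)$.

Let $\chi$ be the projection onto $[-2,2]$, which is nondecreasing and 1-Lipschitz. Then
$$4d_\sigma(t)\ge\mathbb E[\chi(X')-\chi(X)]\ge r_n\mathbb E[\alpha\mathbf 1_\Omega]-o_P(1)\ge r_n\big(0.797-\sqrt{0.138}\big)-o_P(1).$$
The last bracket exceeds $0.4$.

The starting law and the test function do not depend on $\sigma$. The errors may be taken bounded, and they tend to zero in probability uniformly in $\sigma$. So the bound can be averaged over a randomized schedule. ∎

*Proof of part (b).* Let $P$ be the kernel of $\sigma$ and put $\varrho=R(\sigma)R(\sigma^\leftarrow)$. Since rounds are self-adjoint, $\sigma$ followed by $\sigma^\leftarrow$ has kernel $K=PP^*$. We first show that, for each fixed integer $m$,
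$$\sup_{\mu\le2\pi_J}\|\mu K^{m+1}-\pi_J\|_{TV}\le C_J\varrho^m+o_P(1),\tag{7}$$
where $C_J=O_P(1)$ does not depend on $m$.

*Contraction.* Start the two chains from $\mu$ and $\pi_J$. Couple them during the first $2m+1$ of the $2m+2$ segments $\sigma,\sigma^\leftarrow,\sigma,\dots$. At the end of a segment, at round $k$, let $y=\max_j\|\Delta_{\ell_j(k)-1}\|_2$. After the first segment, $y=O_P(1)$.

Lemma A.4 and induction give $\|\Delta_{k+i}\|_2\le y\,r_i+o_P(1)$, where $r_i$ solves (3) for the next segment. That segment therefore multiplies $y$ by at most its value of $R$, up to $o_P(1)$. By (5), the states $\boldsymbol\theta,\boldsymbol\theta'$ after $2m+1$ segments satisfy
$$\max_{\mathcal A}\|\Delta^{\mathcal A}\|_2\le O_P(1)\varrho^m+o_P(1).\tag{8}$$

*The last segment.* Its *record* is the list of all variables $(Z,U)$ and all local draws. Every group is updated, so the record determines the final state. Let $\mathbf P_{\boldsymbol\theta}$ be the law of the record when the segment starts at $\boldsymbol\theta$. Let $\mathbf L_{\boldsymbol\theta}$ be its law when each $\Phi$ is replaced by the projection of $S+Z$ onto the ball $\sqrt J(\mathcal B-\psi^*)$.

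The chain rule for relative entropy, Lemma A.1(iii) and Lemma A.3 give
$$\mathbb E\,\mathrm{KL}(\mathbf P_{\boldsymbol\theta}\,\|\,\mathbf L_{\boldsymbol\theta})\le n_0\bar H\,o_P(1),$$
and likewise for $\boldsymbol\theta'$.

Along a common record, the states started from $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ only on the set $\mathcal A$ of groups not yet updated. Their values of $S$ thus differ by $\Delta^{\mathcal A}$, and
$$\mathbb E\,\mathrm{KL}(\mathbf L_{\boldsymbol\theta}\,\|\,\mathbf L_{\boldsymbol\theta'})\le n_0\bar H\max_{\mathcal A}\|\Delta^{\mathcal A}\|_2^2.$$
Pinsker's inequality, the triangle inequality and (8) prove (7).

*Removing the constant.* Let $|\varphi|\le1$ with $\pi_J(\varphi)=0$. Apply Jensen's inequality to the spectral measure of the positive operator $K$, and then (7) with $\mu=(1+\varphi)\pi_J$. This gives
$$\langle\varphi,K\varphi\rangle^{m+1}\le\|\varphi\|_2^{2m}\langle\varphi,K^{m+1}\varphi\rangle\le2C_J(\varrho\|\varphi\|_2^2)^m+o_P(1).$$
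Take $(m+1)$-th roots, and let $J\to\infty$ and then $m\to\infty$. Since $x^{m/(m+1)}\to x$ uniformly on $[0,1]$, we obtain, uniformly in $\varphi$,
$$\|P^*\varphi\|_2^2\le\varrho\|\varphi\|_2^2+o_P(1).\tag{9}$$
If $\mu=h\pi_J$ is $M$-warm, then $|h-1|\le M$ and $\|h-1\|_2^2\le M$. Also $\|\mu P-\pi_J\|_{TV}\le\frac12\|P^*(h-1)\|_2$. Applying (9) to $(h-1)/M$ completes the proof. ∎

### A.3 Proof of Lemma 2.2

The sequence $r_k$ is positive. It is nonincreasing by induction, because $r_0<1$ and
$$r_k-r_{k-1}=\frac1J\sum_{j\in B_k}w_j\big(r_{k-1}-r_{\ell_j(k-1)-1}\big).$$
We use $L_k=-\log r_k$ as a clock. For $x\in[L_{k-1},L_k)$ and $0\le k\le n$, define the age of group $j$ as $\alpha_j(x)=x-L_{\ell_j(k)-1}$. By (3),
$$\frac1J\sum_jw_je^{\alpha_j(x)}=e^xr_k\le1.\tag{10}$$
If group $j$ is updated $n_j$ times, then $\alpha_j$ is a sawtooth function with at most $n_j+1$ teeth, whose lengths sum to $L_n$. A tooth of length $y$ contributes $e^y-1$ to $\int e^{\alpha_j}$. By definition of $G$, we have $1+\beta w_j(e^y-1)\ge yG(\beta w_j)$. Summing over teeth,
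$$n_j+1+\beta w_j\int_0^{L_n}e^{\alpha_j(x)}dx\ge L_nG(\beta w_j).$$
Averaging over $j$ and using (10) gives $t+1+\beta L_n\ge L_nJ^{-1}\sum_jG(\beta w_j)$. ∎

### A.4 Proof of Theorem 3.1

*Lower bound.* Let $z$ attain the maximum in (2), with $z^\top\mathcal Iz=1$. For $\delta>0$ put
$$c(y)=\frac{z}{\sqrt{z^\top W(y)z+\delta}},\qquad e=E_Y[Wc],\qquad\varsigma^2=e^\top\mathcal I^{-1}e.$$
We have $\varsigma\ge e^\top z$, and $e^\top z\to\sqrt\tau$ as $\delta\to0$. Fix $\delta$ such that $\varsigma\ge0.99\sqrt\tau$. Define
$$a_j(\theta_j)=c(Y_j)^\top(s(\theta_j)-m_j(\psi^*)),\qquad\mathbf a(\boldsymbol\theta)=J^{-1/2}\sum_ja_j(\theta_j).$$
By construction $\int a_j^2\,dq_j^{\psi^*}\le1$. Lemma A.1(i) and (ii) give $\int a_j^2\,dq_j^\psi\le1+O(H_j^2|\psi-\psi^*|)$, so
$$\max_j\pi_J(a_j^2)\le1+o_P(1).$$
By Lemma A.1(iv) and the law of large numbers, $\mathbb E[\mathbf a\mid\psi]=e^\top u+o_P(1)$ in $L^2(\pi_J)$. Conditional independence then gives
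$$\|\mathbf a-e^\top u\|_{L^2(\pi_J)}\le1+o_P(1).\tag{11}$$

Now run $n$ rounds of total cost at most $t$, in stationarity. Let $\mathcal G_k=(\psi_k,\boldsymbol\theta^{(k)}_{-B_k})$ for a batch round, and $\mathcal G_k=\boldsymbol\theta^{(k)}_{-B_k}$ for a collapsed one. The sequence $\boldsymbol\theta^{(0)},\mathcal G_1,\boldsymbol\theta^{(1)},\mathcal G_2,\dots$ is Markov. Given $\mathcal G_k$, the states $\boldsymbol\theta^{(k-1)}$ and $\boldsymbol\theta^{(k)}$ have the same law. With $\bar{\mathbf a}_k=\mathbb E[\mathbf a(\boldsymbol\theta^{(k)})\mid\mathcal G_k]$, write
$$\mathbf a(\boldsymbol\theta^{(n)})-\mathbf a(\boldsymbol\theta^{(0)})=\sum_k\big(\mathbf a(\boldsymbol\theta^{(k)})-\bar{\mathbf a}_k\big)-\sum_k\big(\mathbf a(\boldsymbol\theta^{(k-1)})-\bar{\mathbf a}_k\big).$$
The first sum consists of forward martingale differences and the second of backward ones. In each sum, the $k$-th term has second moment at most $J^{-1}\sum_{j\in B_k}\pi_J(a_j^2)$. The left side therefore has $L^2$ norm at most $2\sqrt t+o_P(1)$.

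Draw $u$ given $\boldsymbol\theta^{(0)}$ and $u'$ given $\boldsymbol\theta^{(n)}$. Put $X=e^\top(u-\hat u)/\varsigma$ and $X'=e^\top(u'-\hat u)/\varsigma$. Both are asymptotically standard normal, and (11) gives
$$\|X'-X\|_2\le2(\sqrt t+1)/\varsigma+o_P(1).$$
Conditioning on $X$ exceeding its median $x_J=o_P(1)$ gives a 2-warm start. With $\chi$ the projection onto $[-1,1]$,
$$2d_\sigma(t)\ge\mathbb E[\operatorname{sgn}(X-x_J)\chi(X')]\ge E\min(|Z_0|,1)-\frac{2(\sqrt t+1)}{\varsigma}-o_P(1).$$
Neither the start, the test function nor the error depends on $\sigma$, so randomized schedules are covered.

Finally, $E\min(|Z_0|,1)>0.63$. If $t\le\tau/50-1$, then $\sqrt t+1\le\sqrt{2(t+1)}\le\sqrt\tau/5$. Hence $d_\sigma(t)\ge0.11-o_P(1)$ for all such $t$ and all $\sigma$.

*Upper bound.* By Proposition 3.2 it suffices to find $b>0$ with $E_Yb\le2\tau$ and $E_Y[W/b]\preceq\mathcal I$.

Let $\mathcal C$ be the set of symmetric matrices that dominate $E_Y[W/b]$ for some $b>0$ with $E_Yb\le2\tau$. It is nonempty, convex, and closed under adding positive semidefinite matrices. Suppose $\mathcal I\notin\mathcal C$. Separation gives a nonzero $\Sigma\succeq0$ with $\operatorname{tr}(\Sigma\mathcal I)\le\operatorname{tr}(\Sigma C)$ for all $C\in\mathcal C$. Take $b\propto\sqrt{\operatorname{tr}(\Sigma W)}+\delta$ with $E_Yb=2\tau$, and let $\delta\to0$. This yields
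$$2\tau\operatorname{tr}(\Sigma\mathcal I)\le\big(E_Y\sqrt{\operatorname{tr}(\Sigma W)}\big)^2.\tag{12}$$

Let $z\sim N(0,\Sigma)$. Then $z^\top Wz$ is a nonnegative combination of squared standard normals, with total weight $\operatorname{tr}(\Sigma W)$. Concavity of the square root gives $E_z\sqrt{z^\top Wz}\ge c_0\sqrt{\operatorname{tr}(\Sigma W)}$. By (2),
$$c_0E_Y\sqrt{\operatorname{tr}(\Sigma W)}\le\sqrt\tau\,E_z\sqrt{z^\top\mathcal Iz}\le\sqrt{\tau\operatorname{tr}(\Sigma\mathcal I)}.$$
Since $2c_0^2>1$, this contradicts (12). ∎

### A.5 Proof of Proposition 3.2

Let $|\varphi(\boldsymbol\theta)|\le1$ and $b_j=b(Y_j)$. Under $\pi_J$, define
$$\bar\varphi(u)=\mathbb E[\varphi\mid\psi],\qquad V_j=\operatorname{Var}\big(\mathbb E[\varphi\mid\psi,\theta_j]\,\big|\,\psi\big),\qquad V_j^+=\mathbb E\big[\operatorname{Var}(\varphi\mid\psi,\boldsymbol\theta_{-j})\,\big|\,\psi\big].$$
The $\theta_j$ are independent given $\psi$, so the Efron–Stein decomposition [7] gives
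$$V_j\le V_j^+,\qquad\sum_jV_j\le\operatorname{Var}(\varphi\mid\psi)\le\min\Big(1,\sum_jV_j^+\Big).$$

We have $\nabla\bar\varphi=J^{-1/2}\sum_j\operatorname{Cov}(\varphi,\dot\eta(\psi)^\top T(\theta_j)\mid\psi)$. For $z^\top\mathcal Iz=1$, Cauchy–Schwarz, Lemma A.1(iv) and the law of large numbers for $W_j/b_j$ give
$$|z^\top\nabla\bar\varphi|\le J^{-1/2}\sum_j\sqrt{V_j\,z^\top W_j(\psi)z}\le(1+o_P(1))\Big(\sum_jb_jV_j\Big)^{1/2}+|z|\big(\bar H|\psi-\psi^*|\big)^{1/2}.$$
The middle expression also shows that $\sup_u|\nabla\bar\varphi|=O_P(1)$. Maximizing over $z$, squaring and integrating,
$$\mathbb E[\nabla\bar\varphi^\top\mathcal I^{-1}\nabla\bar\varphi]\le(1+o_P(1))\sum_jb_j\mathbb EV_j^++o_P(1).$$

By [6], the law $N(\hat u,\mathcal I^{-1})$ conditioned on the convex set $\sqrt J(\mathcal B-\psi^*)$ satisfies $\operatorname{Var}(\bar\varphi)\le E[\nabla\bar\varphi^\top\mathcal I^{-1}\nabla\bar\varphi]$. Since $\bar\varphi$ and its gradient are bounded, Lemma A.2 transfers this inequality to $\pi_J$ with error $o_P(1)$. Adding $\mathbb E\operatorname{Var}(\varphi\mid\psi)$, we obtain, uniformly in $\varphi$,
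$$\operatorname{Var}_{\pi_J}(\varphi)\le(1+o_P(1))\sum_j(1+b_j)\mathbb EV_j^++o_P(1).$$

The Dirichlet form of the batch round on $\{j\}$ is $\mathbb EV_j^+$. That of the collapsed round is $\mathbb E\operatorname{Var}(\varphi\mid\boldsymbol\theta_{-j})\ge\mathbb EV_j^+$. The one-round kernel $P$ of the random scan therefore satisfies
$$J\langle\varphi,(I-P)\varphi\rangle\ge\frac{\operatorname{Var}_{\pi_J}(\varphi)}{1+E_Yb}-o_P(1).$$
The semigroup $e^{-tJ(I-P)}$ preserves the bound $|\varphi|\le1$. For $\pi_J(\varphi)=0$, Grönwall's lemma thus gives
$$\|e^{-tJ(I-P)}\varphi\|_2^2\le e^{-2t/(1+E_Yb)}\|\varphi\|_2^2+o_P(1).$$
Since $P$ is positive and self-adjoint, $\|P^n\varphi\|_2\le\|e^{-n(I-P)}\varphi\|_2$. Take $n=\lfloor tJ\rfloor$ and conclude as after (9). ∎

### A.6 Proof of Theorem 3.3

*The variational problem.* For $a>0$, the infimum defining $G(a)$ is attained at the solution $x(a)$ of $(x-1)e^x+1=1/a$. This solution decreases continuously from $\infty$ to $0$. Set $x(0)=\infty$.

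We have $WF(x(\beta W))\le G(\beta W)/\beta\le1/\beta+WF(1)$. By dominated and monotone convergence, $\beta\mapsto E_Y[WF(x(\beta W))]$ decreases continuously from $\infty$ to $1-\gamma$. Choose $\beta$ so that it equals $1$, and put $x^*=x(\beta W)$.

Every feasible $x$ in (4) satisfies $E_Y[1/x]\ge E_YG(\beta W)-\beta$, with equality at $x^*$. Hence
$$1/\lambda_{\rm opt}=E_YG(\beta W)-\beta.\tag{13}$$

*Part (a).* Lemma 2.2, the law of large numbers and (13) give $r_n\ge e^{-\lambda_{\rm opt}(t+1)}-o_P(1)$, uniformly over schedules of cost at most $t$. Apply Theorem 2.1(a).

*Part (b).* Fix $c\in(\lambda/\lambda_{\rm opt},1)$. Let $\nu(y)$ be the projection of $c\lambda_{\rm opt}/x^*(y)$ onto $[1/t_0,t_0]$. Then $E_Y\nu\le c+1/t_0$ and $\lambda/\nu\le\max(c'x^*,\lambda/t_0)$, where $c'=\lambda/(c\lambda_{\rm opt})<1$. By dominated convergence we can choose $t_0$ so that
$$E_Y\nu<1,\qquad E_Y[WF(\lambda/\nu)]<1.\tag{14}$$

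Give group $j$ a clock that rings at the times $(i+U_j)/\nu(Y_j)$, $i\in\mathbb Z$, where the $U_j$ are iid uniform on $[0,1]$. Let $0<t_1<t_2<\cdots$ be the positive ringing times of all clocks. Round $k$ is a single-group round on the group that rings at $t_k$.

Fix $t\ge t_0$, and let $\sigma_t$ consist of the rounds with $t_k\le t$. By (14), its cost is less than $t$ with probability tending to one. It updates each group between $1$ and $tt_0+1$ times.

Let $\omega_j(t')$ be the last ring of clock $j$ at or before time $t'$. Then $t'-\omega_j(t')$ is uniform on $[0,1/\nu(Y_j)]$. So $W_je^{-\lambda\omega_j(t')}$ has mean $e^{-\lambda t'}E_Y[WF(\lambda/\nu)]$. These variables are monotone in $t'$ and their mean is continuous, so the law of large numbers holds uniformly on $[0,t]$. By (14), with probability tending to one,
$$\frac1J\sum_jW_je^{-\lambda\omega_j(t')}\le e^{-\lambda t'}\qquad\text{for all }t'\in[0,t].\tag{15}$$

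On this event, $r_{k-1}\le e^{-\lambda t_k}$ for every round $k$ of $\sigma_t$. Indeed, suppose this holds for earlier rounds, and take $t'$ just below $t_k$. Then $r_{\ell_j(k-1)-1}\le e^{-\lambda\omega_j(t')}$ for all $j$. For groups not yet updated, this is because $\omega_j(t')\le0$. Now use (3) and (15), and let $t'\uparrow t_k$.

Every clock rings in $(t-t_0,t]$, so $R(\sigma_t)\le e^{-\lambda(t-t_0)}$. The schedule $\sigma_t^\leftarrow$ has the same law as $\sigma_t$, and so satisfies the same bound with probability tending to one.

Apply Theorem 2.1(b) given the $U_j$. Further rounds cannot increase the total variation distance, and by convexity we may average over the $U_j$. ∎

### A.7 Proof of Theorem 3.4

Throughout, $w_j=1-\gamma$.

*Part (a).* Choose $\beta$ with $x(\beta(1-\gamma))=\lambda_\infty$, where $x(\cdot)$ is as in Section A.6. Then
$$G(\beta(1-\gamma))-\beta=\frac1{\lambda_\infty}+\beta(1-\gamma)F(\lambda_\infty)-\beta=\frac1{\lambda_\infty}.$$
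Lemma 2.2 gives $r_n\ge e^{-\lambda_\infty(t+1)}$, and Theorem 2.1(a) applies.

*Part (b).* Setting $r_k=1$ for $-N\le k\le-1$, recursion (3) becomes
$$r_k=\frac{1-\gamma}N\sum_{i=1}^Nr_{k-i}.$$
The sequence $e^{-\lambda_Nk/N}$ solves the same recursion. Comparing initial values gives
$$e^{-\lambda_N(k+N)/N}\le r_k\le e^{-\lambda_N(k+1)/N}.$$
With $n=\lfloor tN\rfloor$, we obtain $r_n\ge e^{-\lambda_N(t+1)}$ and $R(\sigma)\le e^{-\lambda_N(t-1)}$. The reversed schedule is also cyclic with $N$ batches. Both bounds follow from Theorem 2.1.

*Part (c).* If round $k$ updates group $j$, then
$$r_k-r_{k-1}=\frac{1-\gamma}{J}\big(r_{k-1}-r_{\ell_j(k-1)-1}\big).$$
By (3), the average of this over $j$ is $-\gamma r_{k-1}/J$. So $r_n$ has mean $(1-\gamma)(1-\gamma/J)^n$, and Theorem 2.1(a) with $n=\lfloor tJ\rfloor$ gives the lower bound. The upper bound is Proposition 3.2 with $b\equiv1/\gamma-1$, for which $E_Y[W/b]\preceq\gamma I_D\preceq\mathcal I$. ∎
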